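# Uncoordinated steplengths make stochastic approximation converge in monotone Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected stochastic approximation (SA) can cycle in a Nash game that is monotone but not strictly monotone. We show that in a large class of games the cycles disappear once the players stop coordinating their steplengths. Suppose that each player multiplies a standard steplength sequence by a positive factor of her own. We prove a zero–one law: in every Lipschitz monotone game with an equilibrium, either the scheme converges almost surely for almost every vector of factors, or it fails for all of them. The first alternative holds whenever all players but at most one have costs that are strictly convex in their own decisions. Equal steplengths can fail in such games. When all costs are strongly convex in the players' own decisions and the strategy sets are compact, independent random factors give a polynomial last-iterate rate. For two players with exact gradients and fixed own curvature, unequal constant steplengths reduce the dependence on the condition number from quadratic to nearly linear.

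## I. Introduction

We study stochastic Nash games with $N$ players, in which player $i$ takes the decisions $x_{-i}$ of her rivals as given and solves
$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathsf E[\hat f_i(x_i,x_{-i},\xi_i)].\tag{1}$$
In the simplest distributed scheme, each player takes projected steps along her own sampled gradient. Yousefian, Nedić and Shanbhag [1] asked how much freedom the players can have in choosing the lengths of these steps. Their rules have the form $\gamma_{k,i}=r_i\gamma_k$. They proved convergence when the game mapping is $\eta$-strongly monotone and $L$-Lipschitz and the factors satisfy $1\le r_i<1+\eta/L$. In that analysis, unequal factors use up part of the strong monotonicity, and no freedom remains as $\eta\to0$.

The unmodified scheme, or its continuous-time limit, is known to converge in strictly monotone and variationally stable games [2], [3], in cocoercive games [4], [5], and in two-player zero-sum games with one strictly convex cost [6], [7]. In merely monotone games the scheme is changed, for instance by regularization [8] or optimism [9]. For zero-sum games, Shugart and Altschuler [10] use negative steplengths.

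The closest work concerns the form of the cycles. Dafermos and Slemrod [11] showed that a contraction semigroup on a Hilbert space acts by affine isometries on its limit sets. Holding and Lestas [7] derived linear equations for the limiting oscillations of saddle-point dynamics. Ghosh [12] gave a related criterion for best-response dynamics with bilinear interactions. Unequal speeds are known to stabilize certain matrices [13], have been analyzed locally in games [14], and are standard in minimax problems [15]. We ask how the cycles of a nonlinear general-sum game depend on the speeds, and obtain three results.

1. **A zero–one law (Proposition 1).** If one vector $r$ guarantees convergence in a monotone game, then so does every $r$ outside an algebraic hypersurface. This is the case if all costs but at most one are strictly convex in the player's own decision. The players may then draw their factors at random, knowing no problem parameters.
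2. **A rate for $N$ players (Proposition 2).** Under strong convexity in own decisions, random factors give a polynomial last-iterate rate on compact strategy sets, uniformly over the class of games. With three players, no fixed $r$ guarantees even convergence on this class.
3. **Acceleration for two players (Proposition 3 and Corollary 1).** If one cost is $\mu$-strongly convex in its own variable, every ratio $r_1/r_2\ge4L/\mu$ works. This threshold is sharp up to a constant. With exact gradients and fixed $L/\mu$, the iteration complexity is $O(\kappa\log^2\kappa)$ in $\kappa=L/\eta$, in any dimension. Every common steplength sequence needs $\Omega(\kappa^2)$ iterations.

Section II states the model. Section III proves the zero–one law, and Section IV proves the rates. Section V contains the examples behind the negative statements above.

**Notation:** We write $n=\sum_in_i$. The matrix $P_i$ keeps block $i$ of a vector and sets the other blocks to zero. For $r\in\mathbb R^N$ we put $R=\sum_ir_iP_i$, and for $r>0$ we put $\|x\|_r^2=x^TR^{-1}x$. The projection onto $X$, its normal cone and its relative interior are $\Pi_X$, $\mathcal N_X$ and $\operatorname{ri}X$. Finally, $\iota=\sqrt{-1}$, and $C$ denotes a constant that may change from line to line.

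## II. Problem formulation

Let $X=\prod_iX_i$ and $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. The equilibria of (1) are the solutions of VI$(X,F)$, that is, the zeros of $\mathcal T=F+\mathcal N_X$.

**Assumption 1.**

(a) Each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $f_i$ is convex and differentiable in $x_i$.

(b) $F$ is $L$-Lipschitz on $X$ and monotone: $d(x,y)\triangleq(F(x)-F(y))^T(x-y)\ge0$.

(c) The set $X^*$ of equilibria is nonempty.

The set $X^*$ is then closed and convex. Given $r>0$ and $x_0\in X$, the players run
$$x_{k+1,i}=\Pi_{X_i}\big(x_{k,i}-r_i\gamma_k(F_i(x_k)+w_{k,i})\big),\tag{2}$$
where $w_k$ is the sampling error. Let $\mathcal F_k$ be the history before $w_k$ is drawn.

**Assumption 2.** The numbers $\gamma_k>0$ satisfy $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Moreover, $\mathsf E\|x_0\|^2<\infty$, $\mathsf E[w_k\mid\mathcal F_k]=0$ and $\mathsf E[\|w_k\|^2\mid\mathcal F_k]\le\nu^2$.

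We compare (2) with the flow
$$\dot x\in-R\,\mathcal T(x).\tag{3}$$
The operator $\mathcal T$ is maximal monotone [16], so $R\mathcal T$ is maximal monotone for the inner product of $\|\cdot\|_r$. By [17, Theorem 3.1], the following hold.

- For each $x\in X$, (3) has a unique Lipschitz solution $x(t)=\Phi_t(x)$.
- Each $\Phi_t$ is nonexpansive in $\|\cdot\|_r$.
- The right derivative $\dot x(t)$ exists and satisfies (3) for every $t\ge0$.
- The speed $\|\dot x(t)\|_r$ is nonincreasing and at most $\|RF(x(0))\|_r$.

We also use a classical identity. For convex weights $\lambda_j$, with $\bar z=\sum_j\lambda_jz_j$ and $\bar g=\sum_j\lambda_jg_j$,
$$(\bar g-g)^T(\bar z-z)=\sum_j\lambda_j(g_j-g)^T(z_j-z)-\sum_{j<l}\lambda_j\lambda_l(g_j-g_l)^T(z_j-z_l).\tag{4}$$

## III. A zero–one law for the distributed SA scheme

Assumption 1 is in force from now on. Our first lemma is a quantitative form of the usual comparison of SA with its flow (cf. [18]).

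**Lemma 1.** Let Assumption 2 hold. Let $y_m\in X$ be $\mathcal F_m$-measurable, and put $y_{k+1}=\Phi_{\gamma_k}(y_k)$ and $\bar r=\max_ir_i$. For $k\ge m$,
$$\mathsf E[\|x_{k+1}-y_{k+1}\|_r^2\mid\mathcal F_k]\le\|x_k-y_k\|_r^2+\bar r\gamma_k^2\big(2\|F(x_k)\|^2+\|F(y_m)\|^2+\nu^2\big).$$

*Proof.* The projection acts blockwise, so it is nonexpansive in $\|\cdot\|_r$. The left side is therefore at most
$$\|x_k-y_{k+1}\|_r^2-2\gamma_kF(x_k)^T(x_k-y_{k+1})+\bar r\gamma_k^2(\|F(x_k)\|^2+\nu^2).$$
With $y(s)=\Phi_s(y_k)$, monotonicity gives $\frac d{ds}\|x_k-y(s)\|_r^2\le2F(x_k)^T(x_k-y(s))$. Hence the first two terms sum to at most
$$\|x_k-y_k\|_r^2+2\int_0^{\gamma_k}F(x_k)^T(y_{k+1}-y(s))\,ds.$$
By the speed bound, the last term is at most $\bar r\gamma_k^2\|F(x_k)\|\|F(y_m)\|$. ∎

The key step is to construct one linear object, independent of $r$, that describes the cycles for all $r$. For the rest of this section, translate the game so that $0\in\operatorname{ri}X^*$. Let
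$$\mathcal E=\{u:\ \pm su\in X\text{ for some }s>0\}.$$
This is a subspace invariant under every $P_i$, and $X$ contains a neighborhood of $0$ in $\mathcal E$. Consequently $\mathcal N_X(u)=\mathcal N_X(0)\subseteq\mathcal E^\perp$ for $u\in\mathcal E$ near $0$. Define
$$\mathcal G=\{(u,g)\in\mathcal E\times\mathcal E:\ g^Tu=0,\ \ sg\in\mathcal T(su)\text{ for all real }s\text{ near }0\}.$$

**Lemma 2.** There are a subspace $V\subseteq\mathcal E$ and a skew-symmetric matrix $K$ such that $\mathcal G=\{(u,Ku):u\in V\}$. Moreover:

(a) $Ku\in\mathcal T(u)$ and $Ku=\Pi_{\mathcal E}F(u)$ for all $u\in V$ near $0$.

(b) $u^TKu'=0$ if $u,u'\in V$ are both supported on the same block.

*Proof.* For $(u,g),(u',g')\in\mathcal G$, monotonicity gives $-ss'(g^Tu'+g'^Tu)\ge0$ for small $s,s'$ of either sign. Thus $g^Tu'+g'^Tu=0$, and $g^Tu$ vanishes on the whole span of $\mathcal G$.

Choose a basis $(u_j,g_j)$ of this span from $\mathcal G$, scaled so that the points $\pm(u_j,g_j)$ lie in the graph of $\mathcal T$. For these points the last sum in (4) vanishes. Each of their convex combinations is therefore monotonically related to the whole graph, and belongs to it by maximality. So $\mathcal G$ is a subspace, and a neighborhood of $0$ in $\mathcal G$ lies in the graph.

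For $(u,g)\in\mathcal G$ near $0$ we have $g-F(u)\perp\mathcal E$, so $g=\Pi_{\mathcal E}F(u)$. Hence $\mathcal G$ is the graph of a linear map $B$ on a subspace $V$. Extend $B$ by zero on $V^\perp$. Since $\Pi_VB$ is skew, $K=B-B^T-\Pi_VB$ is skew and agrees with $B$ on $V$. This proves (a).

By (a), the restriction of $f_i$ to $V\cap\operatorname{range}P_i$ has a linear gradient near $0$, given by the compression of $K$. This compression is both a Hessian and skew, so it is zero. This proves (b). ∎

Let $V_{\mathbb C}=V+\iota V$. We call $r>0$ **resonant** if $RKv=\iota\omega v$ for some nonzero $v\in V_{\mathbb C}$ and some real $\omega\ne0$. The first half of the next proof is the argument of Dafermos and Slemrod [11].

**Lemma 3.** If $r$ is not resonant, every solution of (3) converges to an equilibrium.

*Proof.* Suppose that some solution does not. It is bounded, so its limit set $\Omega$ is nonempty and compact, with $\Phi_t\Omega=\Omega$. By nonexpansiveness, $\Omega$ contains no equilibrium. Put
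$$Y=\Omega\cup\{x\in X^*:\|x\|\le1\},\qquad Z=\operatorname{conv}Y.$$
A nonexpansive surjection of a compact metric space onto itself is an isometry [19, Section 1.6]. So $\Phi_t$ is an isometry of $Y$. For $\bar z=\sum_j\lambda_jz_j$ with $z_j\in Y$, this and nonexpansiveness give
$$\sum_j\lambda_j\|\Phi_t\bar z-\Phi_tz_j\|_r^2\le\sum_j\lambda_j\|\bar z-z_j\|_r^2=\sum_{j<l}\lambda_j\lambda_l\|\Phi_tz_j-\Phi_tz_l\|_r^2.$$
By (4), this forces $\Phi_t\bar z=\sum_j\lambda_j\Phi_tz_j$. Thus $\Phi_t$ is an affine isometry of $Z$ onto itself.

The centroid $c$ of $Z$ is fixed by every $\Phi_t$, so $c\in X^*\cap\operatorname{ri}Z$. Since $0\in\operatorname{ri}X^*$, we have $-sc\in Z$ for small $s>0$. Hence $0\in\operatorname{ri}Z$. It follows that $\Phi_t=e^{-tG}$ on $Z$, where $G$ is a nonzero linear map of $\operatorname{span}Z$ that is skew-adjoint for $\|\cdot\|_r$.

Differentiating at $t=0$ shows that $(u,R^{-1}Gu)\in\mathcal G$ for all $u\in\operatorname{span}Z$. So $\operatorname{span}Z\subseteq V$, and $G=RK$ there. A nonzero eigenvalue of $G$ makes $r$ resonant, a contradiction. ∎

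Call player $i$ **tame** if, for every $x^*\in X^*$ and every best response $y_i$ to $x^*_{-i}$, the profile $(y_i,x^*_{-i})$ is again an equilibrium. A player whose cost is strictly convex in her own decision is tame.

**Lemma 4.** Either the resonant vectors lie in the zero set of a nonzero polynomial, or every $r>0$ is resonant. In the second case at least two players are not tame.

*Proof.* For $r\in\mathbb C^N$, let
$$\mathcal W(r)=\{v:(RK)^mv\in V_{\mathbb C}\text{ for }0\le m<n\}.$$
This is the largest $RK$-invariant subspace of $V_{\mathbb C}$, and it contains $\mathcal W_0=V_{\mathbb C}\cap\ker K$. It is the kernel of a matrix with polynomial entries. Hence some minor $q\not\equiv0$ has the property that $\dim\mathcal W(r)$ takes its minimum value $p$ whenever $q(r)\ne0$.

For $r>0$, the matrix $RK$ is similar to the skew matrix $R^{1/2}KR^{1/2}$. So $r$ is resonant exactly when $\mathcal W(r)\neq\mathcal W_0$. If $p=\dim\mathcal W_0$, every resonant vector is a zero of $q$. If $p>\dim\mathcal W_0$, every $r>0$ is resonant.

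Assume the latter. On $\{q\ne0\}$ define
$$\tau(r)=-\operatorname{tr}\big((RK)^2|_{\mathcal W(r)}\big).$$
By Cramer's rule, $\tau$ is a rational function, holomorphic on this set. Bounding the eigenvalues gives $|\tau(r)|\le n\|K\|^2\|r\|^2$. Riemann's extension theorem makes $\tau$ entire, and Cauchy's estimates then make it a quadratic form $\sum_{i\le j}c_{ij}r_ir_j$.

For $r>0$ with $q(r)\ne0$, the number $\tau(r)$ is positive and equals the sum of the squared frequencies on $\mathcal W(r)$. So there are a unit vector $v\in V_{\mathbb C}$ and a real $\omega$ with
$$RKv=\iota\omega v,\qquad\omega^2\ge\tau(r)/n\ge0.\tag{5}$$
By compactness, such $v$ and $\omega$ exist for every $r\ge0$.

Take $R=P_i$. If $c_{ii}>0$, then (5) gives $\omega\ne0$ and $v=P_iv$. But then $\iota\omega=v^*Kv=0$ by Lemma 2(b). So all $c_{ii}$ vanish, and $c_{ij}>0$ for some $i<j$.

Now take $R=P_i+tP_j$ and let $t\downarrow0$. In (5) we have $\omega^2\ge c_{ij}t/n$, and $v$ is supported on blocks $i$ and $j$. Moreover,
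$$P_iv\in\operatorname{range}(P_iK),\qquad\|P_jv\|\le t\|K\|/|\omega|\to0.$$
The real or imaginary part of a limit point of $v$ is therefore a nonzero $u\in V$ of the form $u=P_iKz$. Since $\|u\|^2=u^TKz$, we have $Ku\ne0$.

For small $s$, Lemma 2(a) gives $\frac d{ds}f_i(su)=s\,u^TKu=0$. Thus $su_i$ is a best response to $0_{-i}$. However, $\Pi_{\mathcal E}F(su)=sKu\ne0$ for $s\neq0$, so $su$ is not an equilibrium. Player $i$ is not tame. Exchanging $i$ and $j$ shows that player $j$ is not tame either. ∎

**Proposition 1 (Zero–one law).** Under Assumption 1, exactly one of the following holds.

(i) There is a nonzero polynomial $q$ such that, whenever $r>0$, $q(r)\ne0$ and Assumption 2 holds, the sequence (2) converges almost surely to an equilibrium.

(ii) For every $r>0$ and every $\{\gamma_k\}$ as in Assumption 2, some noise-free run of (2) stays at a positive distance from $X^*$.

If all players but at most one are tame, then (i) holds.

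*Proof.* By Lemma 4, it suffices to prove convergence for nonresonant $r$ and failure for resonant $r$.

Let $r$ be nonresonant. Lemma 1 with $y_0=z\in X^*$ gives
$$\mathsf E[\|x_{k+1}-z\|_r^2\mid\mathcal F_k]\le(1+C\gamma_k^2)\|x_k-z\|_r^2+C\gamma_k^2.$$
Hence $\sup_k\mathsf E\|x_k\|^2<\infty$. By the Robbins–Siegmund theorem [20], a nonnegative sequence satisfying such a recursion converges almost surely. Using a countable dense subset of $X^*$, we see that almost surely $\|x_k-z\|_r$ converges for all $z\in X^*$.

Lemma 1 with $y_m=x_m$ gives $\mathsf E\|x_k-y_k\|^2\le C\sum_{l\ge m}\gamma_l^2$, with $C$ independent of $k$ and $m$. By Lemma 3, $\operatorname{dist}(y_k,X^*)\to0$. Letting $k\to\infty$ and then $m\to\infty$ shows that $\operatorname{dist}(x_k,X^*)\to0$ in probability, and so almost surely along a subsequence. Thus $\{x_k\}$ almost surely has a cluster point $z\in X^*$. Since $\|x_k-z\|_r$ converges, $x_k\to z$.

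Let $r$ be resonant, with eigenvector $v$. On the plane spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$, the recursion $x_{k+1}=(I-\gamma_kRK)x_k$ multiplies $\|x_k\|_r^2$ by $1+\gamma_k^2\omega^2$. For small $x_0\ne0$, the iterates remain in a compact annulus on which Lemma 2(a) applies. This annulus contains no equilibrium. Since $Kx_k-F(x_k)\in\mathcal N_X(x_k)=\mathcal N_X(x_{k+1})$, the recursion is a noise-free run of (2). ∎

**Remark.** Every player is tame if $F$ is strictly monotone, cocoercive or a gradient. Indeed, a best-response profile $y=(y_i,x^*_{-i})$ satisfies $F(x^*)^T(y-x^*)=d(y,x^*)=0$, and in these classes this forces $F(y)=F(x^*)$.

The one exceptional player allows shared constraints $Bx\le b$, such as the link capacities in [1]. Add $p^TBx$ to each cost, and add a player who chooses prices $p\ge0$ at cost $p^T(b-Bx)$. The enlarged game is monotone. If it has an equilibrium and the original costs are strictly convex in own decisions, then (i) holds for it.

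## IV. Distributed steplength rules and their rates

Let $f_i$ be $\mu_i$-strongly convex in $x_i$, where $\mu_i\ge0$. After restricting the game to the affine hull of $X$, we may assume that $X$ has interior points. Let $\mathcal A$ be the compact convex set of real matrices $A$ such that $\|A\|\le L$, $A+A^T\succeq0$, and each diagonal block is symmetric with $A_{ii}\succeq\mu_iI$.

Both rates rest on a quantitative counterpart of Lemma 2: on a set where $d$ is small, the game is close to a quadratic game.

**Lemma 5.** Let $z_0,\dots,z_M\in X$, with $M\ge1$, satisfy $\|z_j-z_l\|\le\ell$ and $d(z_j,z_l)\le\delta$ for all $j,l$. Put $u_j=z_j-z_0$ and $g_j=F(z_j)-F(z_0)$. There is $A\in\mathcal A$ such that, for all $i,j,l$,
$$|(Au_j-g_j)^TP_iu_l|\le12M^2\ell\sqrt{L\delta},\qquad u_j^TAu_j\le19M^2\delta.$$

*Proof.* We may assume $0<\delta\le L\ell^2$, since the case $\delta=0$ follows by compactness. For $s\in\mathcal Q=[\frac1{3M},\frac2{3M}]^M$, write
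$$p(s)=z_0+\sum_{j\ge1}s_ju_j=\sum_{j\ge0}\lambda_jz_j.$$
All the weights $\lambda_j$ are at least $\frac1{3M}$. Let $\hat F=\sum_j\lambda_jF(z_j)$ and $e(s)=F(p)-\hat F$.

By (4), $(\hat F-F(y))^T(p-y)\ge-\delta/2$ for all $y\in X$. Since $X$ is a product, we may take $y=p\pm tP_iu_l$ with $t=\sqrt{\delta/L}/(3M\ell)$. This gives
$$|e^TP_iu_l|\le\frac\delta{2t}+Lt\ell^2\le2M\ell\sqrt{L\delta}.\tag{6}$$
Next let $a_j=e^T(p-z_j)=d(p,z_j)-(\hat F-F(z_j))^T(p-z_j)$. By (4), $a_j\ge-\delta$. Since $\sum_j\lambda_ja_j=0$, we also have $a_j\le(3M-1)\delta$. Therefore
$$|e^Tu_j|=|a_0-a_j|\le3M\delta.\tag{7}$$

If $F$ is smooth, its Jacobian lies in $\mathcal A$. Let $A$ be the average of the Jacobian at $p(s)$ over $s\in\mathcal Q$. Integration in $s_j$ gives
$$Au_j-g_j=3M(\bar e_j^{+}-\bar e_j^{-}),\tag{8}$$
where $\bar e_j^\pm$ are the averages of $e$ over the two faces of $\mathcal Q$ normal to direction $j$.

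For general $F$, apply this to $x\mapsto\mathsf E[F((1-\epsilon)x+\epsilon\zeta)]/(1-\epsilon)$, where $\zeta$ has a smooth density with compact support in the interior of $X$. These maps are smooth, have Jacobians in $\mathcal A$, and converge to $F$ locally uniformly as $\epsilon\to0$. So (8) holds for some $A\in\mathcal A$. The claims follow from (6)–(8). ∎

### A. Random factors for $N$ players

In this subsection all $\mu_i$ are at least $\mu>0$. We first treat matrices. Let $\sigma_{\min}$ denote the least singular value.

**Lemma 6.** Let $A\in\mathcal A$ and $\delta,\epsilon\in(0,1]$. The set of $r\in[1,2]^N$ such that
$$\sigma_{\min}(A+\iota\omega R^{-1})\le\delta\quad\text{for some real }\omega\text{ with }|\omega|\ge\epsilon$$
has measure at most $C\delta^{1/n^2}\epsilon^{-N}$, where $C$ depends only on $n,L,\mu$. The same holds for the compression of $A$ to a nonzero subspace invariant under all $P_i$.

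*Proof.* A complex matrix $B$ with $B+B^*\succeq0$ has an eigenvalue of modulus at most $C\sigma_{\min}(B)$ (see [21] for a sharp form). To see this, put $B$ in Schur form with diagonal entries $\zeta_a$, which we may assume nonzero. Then $|B_{ab}|\le2|\zeta_a\zeta_b|^{1/2}$. The triangular matrix with entries $B_{ab}/|\zeta_a\zeta_b|^{1/2}$ has bounded entries and a unimodular diagonal, so its inverse is bounded.

For $\lambda\in\mathbb R^N$, let $B(\lambda)=A+\iota\sum_i\lambda_iP_i$ have eigenvalues $\zeta_a$, and put
$$H(\lambda)=\det(B\otimes I+I\otimes\bar B)=\prod_{a,b}(\zeta_a+\bar\zeta_b).$$
This is a real polynomial of degree at most $n^2$.

Take $\lambda=(\Gamma,2\Gamma,\dots,N\Gamma)$. A unit eigenvector $v$ with eigenvalue $\zeta$ satisfies $|\zeta-\iota\lambda_j|\|P_jv\|=\|P_jAv\|$ for every $j$. Hence $\|v-P_iv\|\le2L/\Gamma$ for some $i$. If $\Gamma$ is large in terms of $L$ and $\mu$, then $\operatorname{Re}\zeta=\operatorname{Re}v^*Av\ge\mu/2$ for every eigenvalue. So $|H|\ge1/C$ at this point.

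The Brudnyi–Ganzburg inequality [22] states that, for a nonzero real polynomial of degree at most $m$ on a cube in $\mathbb R^N$, the set $\{|H|\le t\max|H|\}$ has relative measure at most $4Nt^{1/m}$. On any large cube whose size depends only on $n,L,\mu$, we conclude that $\{|H|\le t\}$ has measure at most $Ct^{1/n^2}$.

Let $\Sigma=\{\lambda\in[0,2L+3]^N:\sigma_{\min}(B(\lambda))\le2\delta\}$. On $\Sigma$, some eigenvalue has modulus at most $C\delta$, so $|H|\le C\delta$. Moving $\lambda$ by $t(1,\dots,1)$ adds $\iota t$ to every eigenvalue. Hence $H$ is constant on each line in this direction, and each such line meets $\Sigma$ in length at most $C\delta$. Fubini's theorem gives
$$\operatorname{vol}\Sigma\le C\delta^{1+1/n^2}.$$

Let $r$ be as in the statement. By conjugation we may take $\omega>0$, and necessarily $\omega\le2L+2$. Then $(\omega'/r_i)_i\in\Sigma$ for all $\omega'\in[\omega,\omega+\delta]$. For fixed $\omega'\ge\epsilon$, the Jacobian determinant of $r\mapsto(\omega'/r_i)_i$ has modulus at least $(\epsilon/4)^N$. Integrating over $r$ and $\omega'$ bounds the desired measure by $C\delta^{-1}\epsilon^{-N}\operatorname{vol}\Sigma$. The argument applies unchanged to compressions. ∎

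Let $\operatorname{gap}(x)=\max_{y\in X}F(x)^T(x-y)$. By convexity, this bounds the sum of the players' gains from unilateral deviations.

**Proposition 2 (Random steplength rule).** Let Assumptions 1 and 2 hold, with $X$ compact, all $\mu_i\ge\mu>0$, and $\gamma_k=(k+1)^{-2/3}$. Suppose that before play begins, each player independently draws $r_i$ uniformly from $[1,2]$. Then, for all $k\ge1$,
$$\mathsf E[\operatorname{gap}(x_k)]\le Ck^{-c/(nN)^2}.$$
Here $c>0$ is absolute, and $C$ depends only on $n,L,\mu,\nu$, $\operatorname{diam}X$ and $\max_X\|F\|$.

*Proof.* Let $1/h$ be a large integer, and set
$$T=h^{-8N-20},\qquad\epsilon=h^{1/(2n^2(N+1))}.$$
Let $\mathcal B$ be the set of $r\in[1,2]^N$ for which some solution of (3) has speed greater than $\epsilon^{1/3}$ at time $2T$. We show that $\mathcal B$ lies in a set of measure $C\epsilon$.

*Step 1: sampling the slowly converging solutions.* Take a maximal $h$-separated set $\mathcal R\subseteq\mathcal B$. For each $r\in\mathcal R$, choose such a solution $x^r$, and write
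$$-R^{-1}\dot x^r=g^r=F(x^r)+\psi^r,\qquad\psi^r\in\mathcal N_X(x^r).$$
These vectors are bounded by $C$. Add to the family a constant solution $x^*\in X^*$, with $g=0$ and $\psi=-F(x^*)$. For any two points on these solutions,
$$(g-g')^T(x-x')=d(x,x')+\psi^T(x-x')+\psi'^T(x'-x).\tag{9}$$
All three terms are nonnegative, and the last two are nonnegative block by block.

Draw independent times $t_r$ uniformly from $[0,T]$. Evaluate (9) at $x^r(t_r+s)$ and $x^{r'}(t_{r'}+s')$, for fixed $s,s'\ge0$. Its expectation is at most $C/T$. For different solutions, this follows by integrating
$$(g^r)^T(x^r-y)=-\tfrac12\tfrac d{dt}\|x^r-y\|_r^2.$$
For the same solution, (9) equals $-\frac12\frac d{dt}\|x^r(t+s)-x^r(t+s')\|_r^2$ at $t=t_r$.

Let $z_0=x^*$. Let $z_1,\dots,z_M$ list the points $x^r(t_r+s)$ with $r\in\mathcal R$ and $s\in h\mathbb Z\cap[0,1/h]$, so that $M\le Ch^{-N-2}$. Summing the expectations, we can fix the $t_r$ so that all the quantities
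$$d(z_j,z_l),\qquad F(x^*)^T(z_l-x^*),\qquad\int_{t_r}^{t_r+1/h}(\psi^r)^T(x^r-z_l)\,dt\tag{10}$$
are at most $Ch^{-2N-4}/T=Ch^{6N+16}$.

*Step 2: one linear model for all of them.* Let $A$, $u_j$ and $g_j$ be given by Lemma 5 for these points. For each $i$, form the matrix with columns $P_iu_l$, and keep its left singular vectors with singular values at least $h$. Let $\Pi$ project onto the span of all kept vectors. Then $\Pi$ commutes with each $P_i$, and
$$\|u_l-\Pi u_l\|\le Ch,\qquad\|\Pi g\|\le h^{-1}\sum_{i,l}|g^TP_iu_l|\quad\text{for all }g.$$
Apply the second inequality to $Au_j-g_j$, to $F(x^*)$ and to $\psi^r$. In the last case, write $u_l=(x^r-z_0)-(x^r-z_l)$ and use blockwise nonnegativity. Lemma 5 and (10) give
$$\|\Pi(Au_j-g_j)\|+\|\Pi F(x^*)\|+\int_{t_r}^{t_r+1/h}\|\Pi\psi^r\|\,dt\le Ch.$$
Let $A'$ be the compression of $A$ to the range of $\Pi$, and put $y(s)=\Pi(x^r(t_r+s)-x^*)$. For $0\le s\le1/h$, the point $x^r(t_r+s)$ is within $Ch$ of a sample point. Therefore
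$$\int_0^{1/h}\|R^{-1}\dot y+A'y\|^2\,ds\le Ch.\tag{11}$$

*Step 3: near resonance.* Suppose that some $r\in\mathcal R$ satisfies $\sigma_{\min}(A'+\iota\omega R^{-1})>\sqrt h$ for all $|\omega|\ge\epsilon$. We count the case $\Pi=0$ as satisfying this. For these $\omega$, we then have $|\omega|\,\|(A'+\iota\omega R^{-1})^{-1}\|\le C/\sqrt h$.

Let $\phi$ be a $3h$-Lipschitz cutoff that vanishes outside $[0,1/h]$ and equals $1$ on its middle third. The function $\phi y$ satisfies (11) with the integral taken over $\mathbb R$. Apply Plancherel's theorem and split the frequencies at $|\omega|=\epsilon$. This yields
$$\int\|(\phi y)'\|^2\le C\epsilon^2/h+C.$$
Since $h\le\epsilon^2$, the middle third contains an interval $I$ of length $\epsilon$ with $\int_I\|\dot y\|\le C\epsilon^2$. On $t_r+I$, the solution $x^r$ therefore stays in a ball of radius $C\epsilon^2$.

A normal vector is orthogonal to the velocity wherever the two-sided derivative exists. So, integrating over $t_r+I$,
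$$\int\|\dot x^r\|_r^2=-\int F(x^r)^T\dot x^r\le C\epsilon^2.$$
The speed is nonincreasing, so it is at most $C\sqrt\epsilon$ at time $2T$. For small $h$, this contradicts the choice of $x^r$.

Thus every $r\in\mathcal R$ has $\sigma_{\min}(A'+\iota\omega R^{-1})\le\sqrt h$ for some $\omega$ with $\epsilon\le|\omega|\le C$. Every $r\in\mathcal B$ is within $h$ of $\mathcal R$, so it satisfies the same bound with $2\sqrt h$. By Lemma 6, $\mathcal B$ lies in a set of measure at most $Ch^{1/(2n^2)}\epsilon^{-N}=C\epsilon$.

*Step 4: return to the scheme.* Along (3), the gap is at most $C$ times the speed. Given a large $t$, choose the smallest $h$ with $2T\le t$. Then
$$\mathsf E[\operatorname{gap}(\Phi_t(x))]\le C\epsilon^{1/3}\le Ct^{-a},\qquad a=\frac1{6n^2(N+1)(8N+20)}.$$
This holds for any random $x\in X$, even one that depends on $r$.

Apply Lemma 1 with $m=\lfloor k/2\rfloor$ and $y_m=x_m$. The elapsed time is at least $k^{1/3}/C$, and $\mathsf E\|x_k-y_k\|^2\le Ck^{-1/3}$. Since the gap is Lipschitz on $X$, we obtain $\mathsf E[\operatorname{gap}(x_k)]\le Ck^{-a/3}$. ∎

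### B. A deterministic rule for two players

With two players, randomization and the dependence on dimension can both be removed. In a zero-sum game, a slow player essentially follows the gradient of a value function [15]. A general-sum game has no such function. We show instead that the two players do nearly equal work along a run, where the work of player $i$ is $-\sum_kF_i(x_k)^T(x_{k+1,i}-x_{k,i})$. Unequal steplengths force one player to do less work than the other, so both totals must be small.

**Proposition 3 (Separated steplength rule).** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold with $N=2$ and $0<\mu_1\le L$, and put $\chi=L/\mu_1$. Let $T\ge2$ be an integer. Run (2) without noise, with $\gamma_k\equiv1$ and
$$4\chi r_2\le r_1\le\frac c{L(\chi+\log^2T)}.$$
Then, for every $x^*\in X^*$,
$$\max_{k\le T}\|x_k-x^*\|_r^2+\sum_{k<T}\big(\|x_{k+1}-x_k\|_r^2+d(x_k,x^*)\big)\le C\|x_0-x^*\|_r^2.\tag{12}$$

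*Proof.* Put $\varepsilon=r_1L$ and $D=\|x_0-x^*\|_r$. We repeatedly use
$$\|F(x)-F(y)\|\,\|u\|\le\varepsilon\|x-y\|_r\|u\|_r.\tag{13}$$
Let $\Delta_k=x_{k+1}-x_k$. Then $R^{-1}\Delta_k=-F(x_k)-\psi_{k+1}$, with $\psi_{k+1}\in\mathcal N_X(x_{k+1})$. Define
$$s_k=\psi_{k+1}^T\Delta_k,\qquad q_{k,i}=-F_i(x_k)^T\Delta_{k,i},\qquad q_k=q_{k,1}+q_{k,2}=\|\Delta_k\|_r^2+s_k.$$
Each block contributes a nonnegative amount to $s_k$, so $0\le q_{k,i}-\|\Delta_{k,i}\|^2/r_i\le s_k$.

*Step 1: comparing two runs.* Let $\{x'_k\}$ be a second run, and put $e_k=x_k-x'_k$. Then
$$\|e_{k+1}\|_r^2+2d(x_k,x'_k)\le\|e_k\|_r^2+2q_k+2q'_k,\tag{14}$$
$$\|e_{k+1}\|_r^2+\tfrac12\|e_{k+1}-e_k\|_r^2+2d(x_k,x'_k)+2(\psi_{k+1}-\psi'_{k+1})^Te_{k+1}\le(1+2\varepsilon^2)\|e_k\|_r^2.\tag{15}$$
For (14), expand the square around $e_k$, and use $\psi_{k+1}^Te_k\ge-s_k$ and its analogue for the second run. For (15), expand around $e_{k+1}$, and bound $(F(x_k)-F(x'_k))^T(e_{k+1}-e_k)$ by (13).

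Taking $x'_k\equiv x^*$ in (15) proves (12) up to time $\lceil\varepsilon^{-2}\rceil$. In particular, some $a$ with $1\le a\le\lceil\varepsilon^{-2}\rceil$ satisfies $\|\Delta_{a-1}\|_r^2\le C\varepsilon^2D^2$. We may assume $T>a$. Set
$$Q_i=\sum_{k=a}^{T-1}q_{k,i},\qquad W=D^2+Q_1+Q_2.$$
Sum (14), first with $x'_k\equiv x^*$ and then with $x'_k=x_{k+m}$. For every $m\ge1$, we obtain
$$\max_{k\le T}\|x_k-x^*\|_r^2+\sum_{k=a}^Td(x_k,x^*)+\sum_{k=a}^{T-m}d(x_k,x_{k+m})\le CW.\tag{16}$$
Sum (15) with $x'_k=x_{k-1}$, and use $(\psi_{k+1}-\psi_k)^T\Delta_k\ge s_k$. This gives
$$\max_{a-1\le k<T}\|\Delta_k\|_r^2+\sum_{k=a}^{T-1}\big(d(x_k,x_{k+1})+s_k\big)\le C\varepsilon^2W.\tag{17}$$
In (16) and (17), the last $d$-term of each sum is bounded directly by (13). It remains to prove that $W\le2D^2$.

*Step 2: the fast player does less work.* Apply Lemma 5 to $x_k,x_{k+1}$, and let $S\succeq0$ be the symmetric part of the resulting matrix. Then
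$$\mu_1\|\Delta_{k,1}\|^2\le(P_1\Delta_k)^TS(P_1\Delta_k)\le38\,d(x_k,x_{k+1})+2L\|\Delta_{k,2}\|^2.$$
Divide by $\mu_1r_1$, sum over $k$, and use (17) and $r_1\ge4\chi r_2$. We find
$$Q_1\le\tfrac12Q_2+C\chi\varepsilon W.\tag{18}$$

*Step 3: both players do nearly the same work.* Put $U=P_1-P_2$ and
$$\theta(x,y)=\tfrac12(F(x)+F(y))^TU(y-x)=-\theta(y,x).$$
For a triangle $z_0,z_1,z_2$, in the notation of Lemma 5,
$$|\theta(z_0,z_1)+\theta(z_1,z_2)+\theta(z_2,z_0)|=\tfrac12|g_1^TUu_2-g_2^TUu_1|\le C\ell\sqrt{L\delta}.\tag{19}$$
Indeed, replacing $g_j$ by $Au_j$ costs at most $C\ell\sqrt{L\delta}$. The skew part of $A$ has zero diagonal blocks. As there are only two blocks, its product with $U$ is symmetric and cancels. The symmetric part $S$ satisfies $\|Su_j\|^2\le Lu_j^TSu_j\le CL\delta$.

Let $y_k=x_k$ for $a\le k\le T$, and $y_k=x^*$ for all other integers $k$. Define
$$\Theta_m=\frac1m\sum_{k\in\mathbb Z}\theta(y_k,y_{k+m}).$$
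Then $2m(\Theta_m-\Theta_{2m})$ is the sum of the circulations in (19) over the triangles $(y_k,y_{k+m},y_{k+2m})$. By (16), the values of $\delta$ for these triangles sum to at most $CW$. Their squared diameters sum to at most
$$4m^2\sum_k\|y_{k+1}-y_k\|^2\le Cm^2r_1W.$$
The Cauchy–Schwarz inequality gives $|\Theta_m-\Theta_{2m}|\le C\sqrt\varepsilon\,W$. For $m>T$, antisymmetry gives $\Theta_m=0$. Summing over powers of two, we obtain
$$|\Theta_1|\le C\sqrt\varepsilon\,W\log T.$$

By (13), $\theta(x_k,x_{k+1})$ differs from $q_{k,2}-q_{k,1}$ by at most $\varepsilon\|\Delta_k\|_r^2$. The two remaining terms of $\Theta_1$ are $\pm\theta(x^*,x_k)$ with $k\in\{a,T\}$. Both blocks of $F(x^*)^T(x_k-x^*)$ are nonnegative, and $\psi_k^T(x_k-x^*)\ge0$. Hence
$$|F(x^*)^TU(x_k-x^*)|\le F(x^*)^T(x_k-x^*)\le\big(\|\Delta_{k-1}\|_r+\varepsilon\|x_{k-1}-x^*\|_r\big)\|x_k-x^*\|_r\le C\varepsilon W.$$
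With (13), this bounds both remaining terms by $C\varepsilon W$. Therefore
$$Q_2\le Q_1+C\sqrt\varepsilon\,W\log T.\tag{20}$$

By (18) and (20), $Q_1+Q_2\le C(\chi\varepsilon+\sqrt\varepsilon\log T)W$. For small $c$, this is at most $W/2$, so $W\le2D^2$. ∎

Inequality (12) is the kind of estimate usually derived from cocoercivity. For fixed $\chi$ and the largest allowed steplengths, it gives the residual bound $\min_{k<T}\|R^{-1}\Delta_k\|=O(L\|x_0-x^*\|\log^2T/\sqrt T)$.

**Corollary 1 (Convergence and acceleration).** Consider a game as in Proposition 3.

(a) Under Assumption 2, the scheme (2) converges almost surely to an equilibrium whenever $r_1\ge4\chi r_2$.

(b) Suppose that $F$ is $\eta$-strongly monotone, and let $\kappa=L/\eta$. With suitable constant steplengths, the noise-free scheme halves $\|x_k-x^*\|_r$ every $O(\chi(\chi+\log^2\kappa)\kappa)$ iterations.

*Proof.* (a) Suppose that $r$ is resonant. Rescale it so that $r_1$ equals its upper bound in Proposition 3. The run constructed in the proof of Proposition 1, started close enough to the equilibrium, multiplies the squared distance by at least $(1+c'/\log^4T)^T$ in $T$ steps. Here $c'>0$ does not depend on $T$. This contradicts (12) for large $T$. So $r$ is not resonant, and the proof of Proposition 1 gives convergence.

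(b) Take the largest $r_1,r_2$ allowed by Proposition 3. Since $d(x,x^*)\ge\eta r_2\|x-x^*\|_r^2$, some $k<T$ satisfies $\|x_k-x^*\|_r^2\le CD^2/(\eta r_2T)$. Applying (12) again from $x_k$ gives the same bound for $x_T$, with a larger constant. It is at most $D^2/4$ for some $T=O(\chi(\chi+\log^2\kappa)\kappa)$. Now repeat from $x_T$. ∎

## V. Examples

In this section the strategy sets are whole spaces, and $J$ is the rotation of $\mathbb R^2$ by a right angle.

### A. Equal steplengths

For $x_1,x_2\in\mathbb R^2$ and $0\le\eta\le1$, let
$$f_i=\tfrac12\|x_1-x_2\|^2+x_i^TJx_{3-i}+\tfrac\eta2\|x_i\|^2,\qquad i=1,2.\tag{21}$$
The mapping $F$ is linear and nonsingular, and $x^TF(x)=\|x_1-x_2\|^2+\eta\|x\|^2$. We may take $\mu_1=\mu_2=1$ and $L=4$.

Since $F_1+F_2=(J+\eta I)(x_1+x_2)$, a common noise-free step of any real length $\gamma$ multiplies $\|x_1+x_2\|^2$ by
$$(1-\gamma\eta)^2+\gamma^2\ge\frac1{1+\eta^2}.$$
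For $\eta=0$, no common steplength sequence converges to the equilibrium unless $x_1+x_2=0$ initially. On the other hand, $V=\{x_1=x_2\}$, so $r$ is resonant only when $r_1=r_2$. Every pair of unequal factors therefore gives almost-sure convergence.

For $\eta>0$ and a start with $x_1=x_2\neq0$, every common sequence needs $\Omega(\kappa^2)$ iterations to halve the error. Corollary 1 needs $O(\kappa\log^2\kappa)$.

### B. The ratio for two players

In (21), take $\eta=0$ and replace $x_1-x_2$ by $x_1/\sqrt\rho-x_2$, where $\rho\ge1$. We may take $\mu_1=1/\rho$ and $L=3$, so that $\chi=3\rho$. For $r=(\rho,1)$, the map $RF$ acts as $\sqrt\rho J$ on the plane $x_1=\sqrt\rho\,x_2$. The ratio $\chi/3$ is therefore resonant, and the threshold $4\chi$ is sharp up to a factor of $12$.

### C. Three players

Fix any $r\in\mathbb R^3$ with $r>0$. For $\{i,j,l\}=\{1,2,3\}$, put $h_{ij}=\frac\omega2(r_i^{-1}+r_j^{-1}-r_l^{-1})$. With $x_i\in\mathbb R^2$, let
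$$f_i=\tfrac12\|x_i\|^2-\tfrac16\|x_1+x_2+x_3\|^2+\sum_{j\ne i}h_{ij}x_i^TJx_j.$$
The game is monotone, with $\mu_i=2/3$, and $L\le2$ for small $\omega>0$. On the plane $x_1=x_2=x_3$, the map $RF$ acts as $\omega J$. So every fixed $r$ fails in some game with $L/\mu\le3$, and the randomization in Proposition 2 cannot be dropped.

### D. Two exceptional players

In the scalar game $f_1=-f_2=x_1x_2$, every $r$ is resonant. Thus alternative (ii) occurs, and the last statement of Proposition 1 cannot allow two exceptions.

## VI. Concluding remarks

In a monotone game whose players have strictly convex own costs, the SA scheme can cycle only when the steplength factors satisfy an algebraic relation. Independent random choices avoid this relation with probability one, without regularization or extrapolation.

The quantitative results have two limitations. The exponent in Proposition 2 is small and depends on the dimension, and we do not know its best value. The acceleration in Corollary 1 is proved only for two players with exact gradients.
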